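# OPTIMAL INVESTMENT AND CONSUMPTION WITH TRANSACTION COSTS AND A GENERAL INADA UTILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shreve and Soner solved the infinite-horizon consumption problem with one stock and proportional transaction costs for power and logarithmic utility, assuming that the value function is finite. We extend their solution to every strictly concave, continuously differentiable utility $U$ with $U'(0+)=\infty$ and $U'(\infty)=0$. The market coefficients are constant, the interest rate is positive and the stock has a positive excess return. If the value function is finite, it is a classical solution of the Hamilton–Jacobi–Bellman equation on the whole open solvency region. The no-transaction region lies between two continuous curves, and the unique optimal policy is reflection at these curves. No condition on risk aversion or asymptotic elasticity is needed.

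We also decide when the value function is finite. The market and the discount rate determine an explicit exponent $\bar p\in(0,1]$. If $\bar p=1$, the value is finite for every such $U$. If $\bar p<1$, it is finite if and only if $\int_1^\infty U'(c)^{1/(1-\bar p)}\,dc<\infty$.

**CONTENTS**

1. Introduction
2. Formulation of the model
3. Dynamic programming and existence of an optimal policy
4. Convex analysis of the value function
5. Viscosity inequalities
6. Existence of the free boundaries
7. Regularity of the value function and the free boundaries
8. Characterization of the optimal policy
9. Finiteness of the value function

## 1. Introduction

Merton [19] solved the frictionless consumption and investment problem for power utility, and Karatzas, Lehoczky, Sethi and Shreve [16] solved it for general utility. Magill and Constantinides [18] added proportional transaction costs. For power and logarithmic utility, Davis and Norman [5] proved under some restrictions that the optimal position is a diffusion reflected in a wedge. Shreve and Soner [21] replaced those restrictions by finiteness of the value function. They showed that the value function solves the Hamilton–Jacobi–Bellman (HJB) equation classically, that reflection is optimal and that some stock is always held ([21], Corollary 10.3 and Theorems 9.2 and 11.6).

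The exact theory has since grown in several directions. Kallsen and Muhle-Karbe [15] solved the logarithmic case by shadow prices. Choi, Sîrbu and Žitković [3] and Hobson, Tse and Zhu [12] determined when the power utility problem has finite value. Herdegen, Hobson and Tse [11] treated Epstein–Zin preferences, and Jeon, Kim and Oh [13] treated two stocks with constant relative risk aversion. All these papers remove one variable by scaling.

For general utility, viscosity characterizations [14] and small-cost expansions [22] are available under additional hypotheses. Gang and Kim [9] obtain classical solutions in a different model, with a finite horizon and search frictions. We know of no previous extension of the results of [21] to general utility.

This paper gives that extension for all utilities satisfying the Inada conditions. Let $x$ and $y$ be the amounts in the money market and the stock, and suppose that the value function $v$ is finite. We prove that $v_x$, $v_y$ and $v_{yy}$ are continuous, that the HJB equation holds pointwise, and that the two free boundaries are continuous curves in $\{y>0\}$ (Theorem 7.1). The associated reflection problem has exactly one solution, which is the only optimal policy (Theorem 8.1). Theorem 9.1 then replaces the finiteness assumption by an equivalent integral test. This extends the criterion of [3] and [12] from powers to all Inada utilities. A condition of the same type appears for the frictionless model in [16].

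Without scaling, the problem has two state variables and diffusion in only one of them. The drift of the other is interest minus consumption, which depends on $v_x$ and need not have a fixed sign. The recent regularity theory of Chen and Qian [2] requires uniform ellipticity and so does not apply. Our substitute for scaling is the strict inequality

$$\beta v-r(xv_x+yv_y)-\tilde U(v_x)>0, \tag{1.1}$$

where $\beta$ is the discount rate, $r$ the interest rate and $\tilde U$ the conjugate of $U$. We derive it from first-order conditions before any second derivative is known to exist. It excludes short sales, bounds the curvature of $v$ in the no-transaction region and prevents the free boundaries from jumping.

The condition $U'(0+)=\infty$ cannot be dropped (Remark 8.2). For general $U$ we make no claim about $v_{xx}$ and $v_{xy}$ in the no-transaction region, since the equation does not contain them. Nor do we claim differentiability of the free boundaries or extend the small-cost estimate in the appendix of [21].

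## 2. Formulation of the model

Let $W$ be a Brownian motion with its augmented filtration $\{\mathcal F(t)\}$. Fix constants
$$\alpha>r>0,\qquad \sigma>0,\qquad \beta>0,\qquad a>b>0,$$
and set $\gamma=2(\alpha-r)/\sigma^2$. The stock price is $S(t)=\exp[(\alpha-\sigma^2/2)t+\sigma W(t)]$. Shares are bought at $aS$ and sold at $bS$. In the notation of [21], $a=1/(1-\lambda)$ and $b=1-\mu$.

A *policy* consists of a nonnegative, progressive, locally integrable consumption rate $C$ and adapted, nondecreasing, right-continuous processes $L,M$ with $L(0-)=M(0-)=0$. The position $P(t)=(X(t),Y(t))$ starts from $P(0-)=P=(x,y)$ and satisfies

$$dX=(rX-C)\,dt-a\,dL+b\,dM,\qquad dY=\alpha Y\,dt+\sigma Y\,dW+dL-dM. \tag{2.1}$$

The liquidation value and the solvency region are
$$\ell(x,y)=\min\{x+ay,\;x+by\},\qquad \mathcal S=\{\ell>0\}.$$
A policy is *admissible* if $\ell(P(t))\ge0$ for all $t$. Let $\mathcal C(P)$ be the set of consumption rates of admissible policies, and write $\mathbf e=(1,0)$. By linearity, $\mathcal C(P)+\mathcal C(P')\subset\mathcal C(P+P')$ and $\mathcal C(kP)=k\,\mathcal C(P)$ for $k>0$. The constant rate $r\ell(P)$ belongs to $\mathcal C(P)$.

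Let $Q$ be the equivalent measure on $\mathcal F(T)$ under which $e^{-rt}S(t)$ is a martingale. For $s\in[b,a]$ and any admissible policy,

$$\mathbb E^Q\int_{[0,T]}e^{-rt}\big[C\,dt+(a-s)\,dL+(s-b)\,dM\big]\le x+sy. \tag{2.2}$$

Indeed, the running integral plus $e^{-rt}(X+sY)$ is a nonnegative local $Q$-martingale. In particular, $\mathcal C(P)=\{0\}$ for $P\in\partial\mathcal S$.

The *utility function* $U:(0,\infty)\to\mathbb R$ is strictly concave and $C^1$, and satisfies the Inada conditions
$$U'(0+)=\infty,\qquad U'(\infty)=0.$$
We put $U(0)=U(0+)\ge-\infty$ and normalize $U(r)=0$. Let $I=(U')^{-1}$ and $\tilde U(z)=\sup_{c>0}[U(c)-cz]$, so that $\tilde U'=-I$. With $d\nu=e^{-\beta t}dt\,d\mathbb P$, define
$$J(C)=\int U(C)\,d\nu,\qquad v(P)=\sup_{C\in\mathcal C(P)}J(C).$$
Here $J(C)=-\infty$ if the negative part of $U(C)$ is not integrable.

**Standing Assumption 2.1** (Sections 3–8). *$v(P)<\infty$ for some $P\in\mathcal S$.*

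Define
$$\mathcal H\varphi=\beta\varphi-rx\varphi_x-\alpha y\varphi_y-\tfrac12\sigma^2y^2\varphi_{yy}-\tilde U(\varphi_x).$$
The HJB equation is

$$\min\{\mathcal Hv,\;av_x-v_y,\;v_y-bv_x\}=0. \tag{2.3}$$

Suppose $\varphi$ is $C^1$, $\varphi_x>0$ and $\varphi_{yy}$ is continuous. While the position stays in the domain of $\varphi$, Itô's formula gives

$$e^{-\beta t}\varphi(P(t))+\int_0^te^{-\beta u}U(C)\,du=\varphi(P)+\sigma\int_0^te^{-\beta u}Y\varphi_y\,dW-K^\varphi(t), \tag{2.4}$$

where
$$\begin{aligned}K^\varphi(t)={}&\int_0^te^{-\beta u}\big\{\mathcal H\varphi+[\tilde U(\varphi_x)+C\varphi_x-U(C)]\big\}\,du\\&+\int_0^te^{-\beta u}\big[(a\varphi_x-\varphi_y)\,dL^c+(\varphi_y-b\varphi_x)\,dM^c\big]\\&+\sum_{0\le u\le t}e^{-\beta u}\big[\varphi(P(u-))-\varphi(P(u))\big].\end{aligned}$$
This follows from the $C^2$ case by mollification, since $X$ has finite variation. The bracket in the first line is nonnegative and vanishes only when $C=I(\varphi_x)$.

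## 3. Dynamic programming and existence of an optimal policy

**Proposition 3.1.** *The function $v$ is concave, and it is finite and continuous on $\mathcal S$. If $\ell(P-P')\ge0$, then $v(P)\ge v(P')$. In particular, no transaction increases $v$. Moreover, $\int U^+(C)\,d\nu\le v(P+\mathbf e)$ for $C\in\mathcal C(P)$.*

**Proof.** Concavity and monotonicity follow from the linearity of (2.1). On $\mathcal S$ we have $v\ge U(r\ell)/\beta>-\infty$, so concavity propagates finiteness from one point to all of $\mathcal S$ and gives continuity. Finally, $U^+(C)\le U(C+r)$. □

**Lemma 3.2** (Dynamic programming). *For an admissible policy and a bounded stopping time $\tau$,*

$$\mathbb E\Big[\int_\tau^\infty e^{-\beta t}U(C)\,dt\,\Big|\,\mathcal F(\tau)\Big]\le e^{-\beta\tau}v(P(\tau)). \tag{3.1}$$

*For every $\varepsilon>0$, the policy can be continued from $P(\tau)$ so that the left side is at least the right side minus $\varepsilon$. Consequently, equality holds for an optimal policy starting in $\mathcal S$.*

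**Proof.** Conditionally on the Brownian path up to $\tau$, the shifted policy is admissible for $P(\tau)$. This gives (3.1).

Enumerate a countable dense subset of $\mathcal S$. If $P(\tau)\in\mathcal S$, take the first point $P'$ with $\ell(P(\tau)-P')\ge0$ and $v(P')\ge v(P(\tau))-\varepsilon/2$. Liquidate $P(\tau)-P'$, and apply an $\varepsilon/2$-optimal policy for $P'$ to the shifted Brownian motion. If $P(\tau)\in\partial\mathcal S$, liquidate everything. □

In general markets, finite value does not imply that an optimizer exists; see [17] and [20]. Here time homogeneity supplies the missing growth condition.

**Lemma 3.3.** *$v(w\mathbf e)/w\to0$ as $w\to\infty$. Hence $v^+(P)=o(|P|)$ as $|P|\to\infty$.*

**Proof.** For $P\in\bar{\mathcal S}$ put $v_\infty(P)=\lim_{n\to\infty}v(nP+\mathbf e)/n$. This function is finite, nonnegative, concave and positively homogeneous, hence superadditive. We must show that $\kappa=v_\infty(\mathbf e)$ is zero.

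Take an admissible policy from $P$ and let $c_k=\int_k^{k+1}C\,dt$. Starting from $nP+\mathbf e$, make $n$ times its trades and consume at rate $r$ until time 1. Lemma 3.2 and monotonicity give
$$v(nP+\mathbf e)\ge e^{-\beta}\,\mathbb E\,v\big(n(P(1)+c_0\mathbf e)+\mathbf e\big).$$
By Fatou's lemma and superadditivity, $v_\infty(P)\ge e^{-\beta}\mathbb E[v_\infty(P(1))+\kappa c_0]$. Iterating from $P=\mathbf e$, we get $\kappa\ge\kappa\sum_ke^{-\beta(k+1)}\mathbb Ec_k$.

If $\kappa>0$, then $\int C\,d\nu\le e^\beta$ for all $C\in\mathcal C(\mathbf e)$. Thus $v(w\mathbf e)\le\tilde U(z)/\beta+ze^\beta w$ for every $z>0$. This gives $\kappa\le ze^\beta$ for every $z>0$, a contradiction. The last assertion follows from $v(x,y)\le v((|x|+a|y|)\mathbf e)$. □

The next proof combines an argument of Kramkov and Schachermayer [17] with the usual compactness of trading strategies (compare [1]).

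**Proposition 3.4.** *For $P\in\mathcal S$, the family $\{U^+(C):C\in\mathcal C(P)\}$ is uniformly $\nu$-integrable, and an optimal policy exists. Moreover, $v:\bar{\mathcal S}\to[-\infty,\infty)$ is continuous.*

**Proof.** The family is bounded in $L^1(\nu)$. If it were not uniformly integrable, there would be $\varepsilon>0$, $C_k\in\mathcal C(P)$ and disjoint sets $D_k$ with $\int_{D_k}U^+(C_k)\,d\nu\ge\varepsilon$. Then
$$v(nP+\mathbf e)\ge J(r+C_1+\dots+C_n)\ge n\varepsilon,$$
contrary to Lemma 3.3.

Let $P_n\to P\in\bar{\mathcal S}$, and let $(C_n,L_n,M_n)$ be admissible for $P_n$ with $J(C_n)\to\bar J$. Every sequence of nonnegative measurable functions on a $\sigma$-finite measure space has forward convex combinations that converge almost everywhere in $[0,\infty]$ ([7], Lemma A1.1). Passing to such combinations, we may assume that $C_n\to C$ $\nu$-a.e. and that $L_n(t),M_n(t)$ converge almost surely for all rational $t$. By concavity, $\liminf J(C_n)\ge\bar J$. By (2.2) with $b<s<a$ and Fatou's lemma, the limits are finite and $C$ is locally integrable.

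Let $L,M$ be the right-continuous regularizations of the limits. At each common continuity point $t>0$, the measures $dL_n,dM_n$ converge weakly on $[0,t]$. Therefore
$$Y_n(t)=S(t)\Big[y_n+\int_{[0,t]}S^{-1}\,d(L_n-M_n)\Big]\to Y(t).$$
Similarly, with Fatou's lemma for the consumption term, $X(t)\ge\limsup X_n(t)$. So $(C,L,M)$ is admissible for $P$.

Eventually $C_n\in\mathcal C(P+\mathbf e)$. Uniform integrability of the positive parts and Fatou's lemma for the negative parts give $J(C)\ge\bar J$. This proves existence and upper semicontinuity. Continuity at $\partial\mathcal S$ follows because $v$ takes its least value $U(0)/\beta$ there. □

## 4. Convex analysis of the value function

Throughout this section, $P\in\mathcal S$, $(C,L,M)$ is optimal for $P$, and $Z=U'(C)$. We write $z=(z_0,z_1)$ for an element of the superdifferential $\partial v(P)$. Proposition 3.1 gives $bz_0\le z_1\le az_0$.

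**Lemma 4.1.** *We have $C>0$ $\nu$-a.e., and for every $z\in\partial v(P)$,*

$$\int ZC\,d\nu=z\cdot P,\qquad \int ZC'\,d\nu\le z\cdot P'\quad\text{for all }P'\in\bar{\mathcal S},\ C'\in\mathcal C(P'). \tag{4.1}$$

**Proof.** Suppose first that $J(C')>-\infty$. The quotient $[U(C+\varepsilon(C'-C))-U(C)]/\varepsilon$ is integrable at $\varepsilon=1$ and increases as $\varepsilon\downarrow0$. Its integral is at most $z\cdot(P'-P)$. Hence
$$\int Z(C'-C)\,d\nu\le z\cdot(P'-P).$$
The choice $C'=C+r$ gives $r\int Z\,d\nu\le z_0$, so $C>0$ a.e. The choice $C'=2C$ gives $\int ZC\,d\nu\le z\cdot P$. For general $C'$, apply the inequality to $C'+\delta r$ and let $\delta\downarrow0$. Taking $C'=0$, $P'=0$ then gives the equality in (4.1), and the rest follows. □

**Corollary 4.2.** *There is a constant $k_0>0$, independent of $P$, such that*

$$z_0\ge k_0\,U'(2e^r\ell(P)). \tag{4.2}$$

*Almost surely, the optimal path stays in a compact subset of $\mathcal S$ on each bounded time interval.*

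**Proof.** By (2.2), the set $\{t\le1,\ C\le2e^r\ell(P)\}$ has $dt\,dQ$-measure at least $1/2$. By absolute continuity, its $\nu$-measure exceeds a fixed positive constant. Now use $z_0\ge r\int Z\,d\nu$.

Consumption vanishes after the position reaches $\partial\mathcal S$, so $\partial\mathcal S$ is never reached. Since $\ell(P(t-))\ge\ell(P(t))$, the left limits also lie in $\mathcal S$. □

**Proposition 4.3.** *The numbers $z_0$ and $z\cdot P$ do not depend on the choice of $z\in\partial v(P)$.*

**Proof.** For $z\cdot P$ this is (4.1). Let $z,z'\in\partial v(P)$, and put
$$\ell_0=\tfrac12\ell(P(0))>0,\qquad \tau=1\wedge\inf\{t:\ell(P(t))<\ell_0\}.$$
Then $\tau>0$ almost surely. Let $C_n(t)=nC(t)$ while $t<\tau$ and $n\int_0^te^{-ru}C\,du<1$, and let $C_n=0$ afterwards. Then $C_n\in\mathcal C(\mathbf e)$, and
$$\rho_n=1-\int_0^\tau e^{-rt}C_n\,dt\in[0,1]$$
tends to zero almost surely.

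Let $0<\varepsilon\le\min\{1/n,\,e^{-r}\ell_0\}$. Starting from $P-\varepsilon\mathbf e$, make the optimal trades and consume $C-\varepsilon C_n$ on $[0,\tau)$. The cash shortfall relative to $P(t)$ is at most $\ell_0$, so the position is solvent. Just before $\tau$, it equals $(1-k)P(\tau-)$ plus a solvent remainder, where $k=\varepsilon e^r\rho_n/\ell_0\le1$. Liquidate the remainder and follow $1-k$ times the optimal policy from then on, including its trade at $\tau$. This shows that
$$C-\varepsilon C_n-kC1_{\{t\ge\tau\}}\in\mathcal C(P-\varepsilon\mathbf e).$$
Applying (4.1), first with $z$ and then with $z'$, we obtain
$$z_0\le\int ZC_n\,d\nu+\frac{e^r}{\ell_0}\int\rho_nZC\,d\nu\le z_0'+\frac{e^r}{\ell_0}\int\rho_nZC\,d\nu.$$
Dominated convergence gives $z_0\le z_0'$, and symmetry gives equality. □

Thus $v_x$ exists everywhere in $\mathcal S$, and $v$ is differentiable where $y\neq0$. The functions

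$$A(P)=\beta v(P)-r\,z\cdot P-\tilde U(z_0),\qquad F(P)=A(P)-(\alpha-r)\,yz_1 \tag{4.3}$$

do not depend on $z\in\partial v(P)$. They are continuous, because $\partial v$ is locally bounded and has a closed graph. We can now prove (1.1).

**Theorem 4.4.** *$A>0$ on $\mathcal S$.*

**Proof.** *Step 1: First-order conditions.* Put $N(t)=e^{(r-\beta)t}Z(t)$. For a deterministic probability density $\theta$ on $[0,\infty)$, we have $e^{rt}\theta\in\mathcal C(\mathbf e)$ and $bS\theta\in\mathcal C((0,1))$. So (4.1) gives

$$\mathbb EN(t)\le z_0,\qquad b\,\mathbb E[e^{-rt}S(t)N(t)]\le z_1\qquad\text{for a.e. }t. \tag{4.4}$$

Next let $h>0$, and let $\theta$ be progressive with $0\le\theta\le e^{-rt}C$ and $\theta=0$ at negative times. Postponing consumption preserves solvency, so $C(t)+e^{rt}[\theta(t-h)-\theta(t)]$ belongs to $\mathcal C(P)$. Therefore

$$\mathbb E\int_0^\infty\theta(t)N(t+h)\,dt\le\mathbb E\int_0^\infty\theta(t)N(t)\,dt. \tag{4.5}$$

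Since $C>0$, scaling and monotone convergence extend (4.5) to every progressive $\theta\ge0$.

*Step 2: A family of inequalities.* For $k>0$ define
$$D(k)=k\wedge z_0-\int\big[\beta k1_{\{Z\ge k\}}+rZ1_{\{Z<k\}}\big]\,d\nu.$$
This function is left-continuous. We claim that it is nonnegative. Let $\Phi(t)=\min\{ke^{-\beta t},e^{-rt}N(t)\}$. By (4.4), and by (4.5) with $\theta=e^{-rt}1_{\{Z<k\}}$,
$$\begin{aligned}\int(k\wedge Z)\,d\nu-h(k\wedge z_0)&\le\mathbb E\int_0^\infty\Phi(t+h)\,dt\\&\le e^{-\beta h}\int k1_{\{Z\ge k\}}\,d\nu+e^{-rh}\int Z1_{\{Z<k\}}\,d\nu.\end{aligned}$$
Rearrange, divide by $h$ and let $h\downarrow0$ to get $D(k)\ge0$.

*Step 3: Representation of $A$.* The measure $m=-dI$ has full support in $(0,\infty)$. Since $I(\infty)=0$,
$$I(\zeta)=m((\zeta,\infty)),\qquad \tilde U(\zeta)-\tilde U(z_0)=\int(k\wedge z_0-k\wedge\zeta)\,m(dk).$$
Both $ZI(Z)=ZC$ and $\tilde U(Z)=U(C)-ZC$ are $\nu$-integrable, and the last integrand has a fixed sign in $k$. So Fubini's theorem and (4.1) give
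$$A(P)=\int\big\{\beta[\tilde U(Z)-\tilde U(z_0)]+(\beta-r)ZI(Z)\big\}\,d\nu=\int D\,dm\ge0.$$

*Step 4: Strictness.* If $A(P)=0$, then $D$ vanishes on a dense set and hence everywhere. Integrating $D=0$ against $k^{-3/2}dk$ gives
$$\sqrt{z_0}=\frac{\beta+r}{2}\int_0^\infty e^{-(\beta+r)t/2}\,\mathbb E\sqrt{N(t)}\,dt.$$
By (4.4) and the equality case of Jensen's inequality, $N=z_0$ a.e. The second inequality in (4.4) then reads $bz_0e^{(\alpha-r)t}\le z_1$ for a.e. $t$. This is impossible, because $z_0>0$ and $\alpha>r$. □

## 5. Viscosity inequalities

As in [21], we first obtain the equation in the viscosity sense. The existence of an optimal policy shortens the argument.

**Lemma 5.1.** *Let $\varphi$ be $C^2$ near $P\in\mathcal S$, with $\varphi(P)=v(P)$.*

(i) *If $\varphi\ge v$ near $P$ and $b\varphi_x<\varphi_y<a\varphi_x$ at $P$, then $\frac12\sigma^2y^2\varphi_{yy}\ge F$ at $P$.*

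(ii) *If $\varphi\le v$ near $P$, then $\frac12\sigma^2y^2\varphi_{yy}\le F$ at $P$.*

**Proof.** In both cases concavity gives $\nabla\varphi(P)\in\partial v(P)$. So $\mathcal H\varphi=F-\frac12\sigma^2y^2\varphi_{yy}$ at $P$.

Suppose (i) fails. Choose a closed ball about $P$ on which $\varphi\ge v$, $\mathcal H\varphi>0$ and the gradient inequalities are strict. Every trade from $P$ strictly lowers $v$, so an optimal policy has $P(0)=P$. Its exit time from the ball, truncated at 1, is therefore a strictly positive stopping time $\tau$. We have $v(P(\tau))\le v(P(\tau-))\le\varphi(P(\tau-))$. Lemma 3.2 and (2.4) now give
$$v(P)\le\varphi(P)-\mathbb EK^\varphi(\tau-)<\varphi(P),$$
a contradiction.

If (ii) fails, make no trades and consume at the constant rate $I(\varphi_x(P))$ until the exit time $\tau$ from a small ball, again truncated at 1. Then $K^\varphi(\tau)<0$, and Lemma 3.2 gives $v(P)>\varphi(P)$. □

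**Proposition 5.2.** *We have $v\in C^1(\mathcal S)$, and $v_y=av_x$ in a neighborhood of $\mathcal S\cap\{y\le0\}$.*

**Proof.** By Theorem 4.4, the open set $\{F>0\}$ contains $\mathcal S\cap\{y\le0\}$. Apply Lemma 5.1(i) with affine $\varphi$. At points of $\{F>0\}$, no supergradient can satisfy $bz_0<z_1<az_0$. Since $\partial v$ is convex and $z_0$ is unique, $\partial v$ is a single point there, with $z_1/z_0\in\{a,b\}$. Thus $v$ is differentiable on all of $\mathcal S$, and a differentiable concave function is $C^1$.

The ratio $v_y/v_x$ is constant on the component of $\{F>0\}$ containing $\mathcal S\cap\{y\le0\}$. If it were $b$, then $v_x(x,-1)=v_x(x-b,0)$ would remain bounded as $x\downarrow a$. This contradicts (4.2). □

For $s\in\{a,b\}$ put
$$q_s=v_y-sv_x,\qquad T_s=\{q_s=0\},\qquad \mathrm{NT}=\mathcal S\setminus(T_a\cup T_b).$$
The *buy region* $T_a$ and the *sell region* $T_b$ are disjoint and closed in $\mathcal S$. The *no-transaction region* NT is open and lies in $\{y>0\}$. For $y>0$ define the continuous functions
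$$H=\frac{2F}{\sigma^2y^2},\qquad G=(\alpha-r)v_y-\frac{2A}{y}.$$

**Lemma 5.3.** *If $y>0$ and $v_{yy}(x,y)$ exists, then $v_{yy}\le H$ at that point. In $\mathrm{NT}$, $v_{yy}$ exists and equals $H$, and*

$$(y^\gamma v_y)_y=2y^{\gamma-2}A/\sigma^2>0. \tag{5.1}$$

**Proof.** Let $\psi$ be $C^2$, and suppose $v(x_0,\cdot)-\psi$ has a strict local minimum at $y_0>0$. Then $v-\psi+n(x-x_0)^2$ has local minima at points tending to $(x_0,y_0)$. Lemma 5.1(ii) gives $\psi''(y_0)\le H(x_0,y_0)$ in the limit. This proves the first assertion.

In NT, Lemma 5.1(i) gives the reverse inequality at maxima in the same way. So on a vertical segment in NT, the difference between $v$ and a second primitive of $H$ is both concave and convex. Hence $v_{yy}=H$, and (5.1) follows from (4.3). □

## 6. Existence of the free boundaries

Trades at price $s$ move the position along the lines $y\mapsto P_s(w,y)=(w-sy,\,y)$, $w>0$. The derivative of $v$ along such a line is $q_s$, which is nonincreasing in $y$. Since $q_a\le0\le q_b$, there are thresholds $y_a(w),y_b(w)$ such that, within $\mathcal S$,

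$$T_a=\{y\le y_a(x+ay)\},\qquad T_b=\{y\ge y_b(x+by)\}. \tag{6.1}$$

For now $y_b(w)=\infty$ is allowed.

Let $f_s(w)=\sup_yv(P_s(w,y))$. Then $v\le f_s(x+sy)$, with equality exactly on $T_s$. In particular, $f_a(w)=v(w,0)$ and $v_x=f_a'(x+ay)$ on $T_a$. By (4.2) and Proposition 5.2, the points $P_a(w,y_a(w))$ stay in a compact subset of $\mathcal S\cap\{y>0\}$ when $w$ stays in a compact subset of $(0,\infty)$.

To obtain the same property for $y_b$, we use a maximum principle for $q_s$. Differentiating the equation in a trading direction is a familiar device (see [4] and [2]). Here it must be done with difference quotients.

**Lemma 6.1.** *Put $\iota=1$ if $s=b$ and $\iota=-1$ if $s=a$. Given $g>0$ and $h\in(0,1]$, there is $\delta>0$ with the following property. Let $\bar y>0$, and suppose that*
$$\Pi=\{P_s(w,y):w'\le w\le w'',\ |\log(y/\bar y)|\le h\}\subset\mathrm{NT}\cup T_s.$$
*Suppose also that the sides $w=w'$ and $w=w''$ of $\Pi$ lie in $T_s$, and that $|q_s|\le\delta$ and $\iota G\ge g$ on $\Pi$. Then $P_s(w,\bar y)\in T_s$ for all $w\in[w',w'']$.*

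**Proof.** Choose $\varepsilon>0$ with $(2\sigma^2+2\alpha+|\beta-r|)\varepsilon<g$. Put
$$\delta=\varepsilon h^2,\qquad u=\iota q_s\ge0,\qquad \psi(y)=\varepsilon\log^2(y/\bar y).$$
Then $u-\psi\le0$ on $\partial\Pi$. If the conclusion fails, $u-\psi$ has a positive maximum on $\Pi$, and every maximizer lies in $\mathrm{NT}\cap\operatorname{int}\Pi$.

Let $d=(-s,1)$. As $k\downarrow0$, the quotients $u_k=\iota[v(\cdot+kd)-v]/k$ converge to $u$ uniformly on $\Pi$. Along a subsequence, maximizers $P_k$ of $u_k-\psi$ converge to a maximizer $P^*$ of $u-\psi$. For small $k$, $P_k$ is interior, and both $P_k$ and $P_k+kd$ lie in NT. Write $\Delta$ for the increment from $P_k$ to $P_k+kd$. The conditions for a maximum and Lemma 5.3 give
$$\Delta v_x=0,\qquad \iota\Delta v_y/k=\psi',\qquad \iota\Delta H/k\le\psi''.$$
In the increment of $F=\beta v-rxv_x-\alpha yv_y-\tilde U(v_x)$, the last term therefore cancels. We obtain, at $P^*$,
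$$\lim\iota\Delta F/k=\beta u+\iota rsv_x-\iota\alpha v_y-\alpha y\psi'=(\beta-r)u-\iota(\alpha-r)v_y-\alpha y\psi'.$$
Consequently,
$$\tfrac12\sigma^2y^2\psi''\ge\lim\iota\Delta F/k-2\iota F/y=(\beta-r)u-\alpha y\psi'+\iota G.$$
Since $y^2\psi''\le4\varepsilon$, $|y\psi'|\le2\varepsilon$ and $u\le\varepsilon$, this contradicts $\iota G\ge g$. □

**Proposition 6.2.** *The threshold $y_b$ is finite and locally bounded on $(0,\infty)$.*

**Proof.** *Step 1: $y_b(w)<\infty$ for some arbitrarily small $w$.* Consider the points $(-b,y)$ as $y\downarrow1$. By (4.2), $v_x$ and $v_y$ tend to infinity. These points are eventually outside $T_a$, because $f_a'(ay-b)$ stays bounded. By (5.1), they cannot all eventually lie in NT. So some of them, arbitrarily near $\partial\mathcal S$, lie in $T_b$.

*Step 2: $y_b(w)<\infty$ for some arbitrarily large $w$.* Suppose $y_b=\infty$ on $[w_0,\infty)$. The vertical segment from $P^0=(w_0-by,\,y)$ to $P^1=(w_0-by,\,2y)$ then misses $T_b$. Let $P$ be its lowest point in $T_a$, or let $P=P^1$ if there is none. By (4.2) and (5.1),
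$$bk_0U'(2e^rw_0)\le v_y(P^0)\le2^\gamma a\,v_x(P).$$
We show that $v_x(P)\to0$ as $y\to\infty$, which is a contradiction. If $P\in T_a$, then $v_x(P)\le f_a'((a-b)y)$, and this tends to zero by Lemma 3.3. If $P=P^1$, the same lemma and concavity give
$$(w_0+by)\,v_x(P)\le\nabla v(P)\cdot P\le2[v(P)-v(P/2)]=o(y).$$

*Step 3: Intermediate values of $w$.* Let $w'<w''$ be such that $y_0=\max\{y_b(w'),y_b(w'')\}<\infty$. Consider the half-strip of points $P_b(w,y)$ with $w'\le w\le w''$ and $y\ge y_0$. On each of its two unbounded sides $v$ is constant. So is $\nabla v$, since a differentiable concave function has constant gradient on any segment where it is affine.

Monotonicity in $x$ now shows that, on the half-strip, $v$ is bounded and $v_x$ lies between two positive constants. Hence $A\le\beta v-\tilde U(v_x)$ is bounded. Concavity gives
$$0\le q_b\le\frac{f_b(w'')-f_b(w')}{y-y_0}.$$
For large $y$, the half-strip therefore misses $T_a$, and $G$ exceeds a positive constant. Lemma 6.1, with $h=1$ and $\bar y$ large, yields $y_b\le\bar y$ on $[w',w'']$. □

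It follows that both $f_a$ and $f_b$ are concave and $C^1$. For both values of $s$, the points $P_s(w,y_s(w))$ stay in a compact subset of $\mathcal S\cap\{y>0\}$, locally in $w$. Define the positive continuous functions
$$A_s=\beta f_s-rwf_s'-\tilde U(f_s'),\qquad B_s=(\alpha-r)sf_s',\qquad y_s^*=2A_s/B_s.$$
At a point $P_s(w,y)\in T_s$ with $y>0$ we have $A=A_s(w)$, and

$$H=\frac{2(A_s-B_sy)}{\sigma^2y^2},\qquad G=B_s\Big(1-\frac{y_s^*}{y}\Big). \tag{6.2}$$

For fixed $w$, this expression for $H$ is strictly decreasing on $(0,y_s^*]$ and strictly increasing on $[y_s^*,\infty)$.

## 7. Regularity of the value function and the free boundaries

Let $\Gamma_s=\{P_s(w,y_s(w)):w>0\}$, and let $\overline{\mathrm{NT}}$ be the closure of NT in $\mathcal S$.

**Theorem 7.1.** *In the model of Section 2, suppose that $v$ is finite. Then the following hold.*

(i) *The thresholds $y_a,y_b:(0,\infty)\to(0,\infty)$ are continuous. The curves $\Gamma_a,\Gamma_b\subset\mathcal S$ are disjoint, and $\overline{\mathrm{NT}}=\mathrm{NT}\cup\Gamma_a\cup\Gamma_b$.*

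(ii) *The derivatives $v_x,v_y,v_{yy}$ are continuous on $\mathcal S$. On $T_s$ we have $v=f_s(x+sy)$ with $f_s\in C^2$.*

(iii) *Equation (2.3) holds at every point of $\mathcal S$, and $\mathcal Hv=0$ exactly on $\overline{\mathrm{NT}}$.*

(iv) *For all $w>0$,*

$$-\frac{f_a''(w)}{f_a'(w)}\,a\,y_a(w)\;\le\;\frac{\alpha-r}{\sigma^2}\;\le\;-\frac{f_b''(w)}{f_b'(w)}\,b\,y_b(w)\;<\;\frac{2(\alpha-r)}{\sigma^2}. \tag{7.1}$$

The proof uses two lemmas. The first gives second-order fit almost everywhere without any regularity of the boundary. Write $H_s(w)=H(P_s(w,y_s(w)))$, a locally bounded function.

**Lemma 7.2.** *The function $f_s'$ is locally Lipschitz, and $v_y$ is locally absolutely continuous on vertical lines. For almost every $w$,*

$$s^2f_s''(w)=H_s(w),\qquad y_a(w)\le y_a^*(w),\qquad y_b(w)\ge y_b^*(w). \tag{7.2}$$

**Proof.** We first show that, for every $w>0$,

$$\limsup_{t\to0}\frac{s[f_s'(w+st)-f_s'(w)]}{t}\ge H_s(w). \tag{7.3}$$

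Suppose not, and let $P^*=P_s(w,y_s(w))$. Choose $\kappa,\delta>0$ so that the quotient is at most $H_s(w)-2\kappa$ for $0<|t|\le\delta$. Decrease $\delta$ so that the ball of radius $2\delta$ about $P^*$ lies in $(\mathrm{NT}\cup T_s)\cap\{y>0\}$ and $H\ge H_s(w)-\kappa$ on it.

The line $x+sy=w$ contains points of NT arbitrarily near $P^*$. Take one, $(x,y)$, within distance $\delta$, and set
$$\psi(t)=f_s(w+st)-v(x,y+t),\qquad |t|\le\delta.$$
This function is nonnegative and $C^1$, and $\psi'=0$ wherever $\psi=0$. On the component of $\{\psi>0\}$ containing 0, Lemma 5.3 gives $[\psi'(t)-\psi'(0)]/t\le-\kappa$.

Replacing $t$ by $-t$ if necessary, assume $\psi'(0)\le0$. Then $\psi'(t)\le-\kappa t$ for positive $t$ in this component. So the component cannot end at a zero of $\psi$ in $(0,\delta]$. It follows that $0\le\psi(\delta)\le\psi(0)-\kappa\delta^2/2$. But $\psi(0)\to0$ as $(x,y)\to P^*$. This contradiction proves (7.3).

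The singular part of a continuous nonincreasing function is carried by the points where its derivative is $-\infty$. Thus (7.3) shows that $f_s'$ is locally absolutely continuous with $H_s\le s^2f_s''\le0$ a.e. In particular, it is locally Lipschitz.

On a vertical line, $v_y$ is continuous and monotone. It is $C^1$ in NT and agrees with the locally Lipschitz function $sf_s'(x+sy)$ on $T_s$. It therefore maps null sets to null sets, and so is locally absolutely continuous. At almost every point of $T_s$ on the line, $v_{yy}=s^2f_s''$.

Now use Lemma 5.3, Fubini's theorem and the continuity of $H$. For almost every $w$,
$$s^2f_s''(w)\le H(P_s(w,y))\qquad\text{whenever }y>0\text{ and }P_s(w,y)\in T_s.$$
Hence $s^2f_s''(w)=H_s(w)$, and $H$ attains its minimum over these points at $y=y_s(w)$. The remaining assertions of (7.2) follow from (6.2). □

The second lemma shows that NT cannot run alongside a trading segment. It uses the strictness in Theorem 4.4.

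**Lemma 7.3.** *Let $\mathcal I\subset(0,\infty)$ be a nondegenerate compact interval with $P_s(w_0,\mathcal I)\subset T_s$. Every one-sided neighborhood of $w_0$ contains a set of positive measure of values $w$ for which $P_s(w,\mathcal I)$ meets $T_s$.*

**Proof.** Otherwise $P_s(w,\mathcal I)\subset\mathrm{NT}$ for almost all $w$ near $w_0$ on one side. Write $A_0=A_s(w_0)$ and $B_0=B_s(w_0)$. Let $y$ be interior to $\mathcal I$, and let $t\to0$ from the corresponding side. Lemmas 5.3 and 7.2 and formula (6.2) give

$$v(w_0-sy,\;y+t)=f_s(w_0)+sf_s'(w_0)\,t-\frac{B_0y-A_0}{\sigma^2y^2}\,t^2+o(t^2). \tag{7.4}$$

Concavity forces $B_0y-A_0\ge0$ on the interior of $\mathcal I$, and hence $B_0y-A_0>0$ there. The function $\varrho(y)=y^2/(B_0y-A_0)$ is then positive and strictly convex, since
$$\varrho''=\frac{2A_0^2}{(B_0y-A_0)^3}>0.$$

Let $c(y)$ be the tangent line of $\varrho$ at an interior point $y_0$. Take $y_\pm=y_0\pm\eta$ with $\eta$ small, so that $0<c(y_\pm)<\varrho(y_\pm)$. The three points $(w_0-sy,\;y+c(y)t)$, for $y=y_-,y_0,y_+$, are collinear and equally spaced. Apply midpoint concavity of $v$ and compare the terms of order $t^2$ in (7.4). This gives
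$$c(y_0)=\frac{c(y_0)^2}{\varrho(y_0)}\le\frac12\sum_\pm\frac{c(y_\pm)^2}{\varrho(y_\pm)}<\frac12\sum_\pm c(y_\pm)=c(y_0),$$
a contradiction. □

**Proof of Theorem 7.1.** The inequalities in (7.2) hold for every $w$. Indeed, suppose $y_a(w_0)>y_a^*(w_0)$, and choose a compact interval $\mathcal I$ strictly between these numbers. For almost all $w$ near $w_0$ we have $y_a(w)\le y_a^*(w)<\min\mathcal I$, contrary to Lemma 7.3. The same argument applies to $y_b$.

Since $T_a$ and $T_b$ are closed, $y_a$ is upper semicontinuous and $y_b$ is lower semicontinuous. Fix $w_0$ and $0<\bar y<y_a(w_0)$, and choose $h\in(0,1]$ with $\bar ye^{2h}<y_a(w_0)$. On the segment $P_a(w_0,[\bar ye^{-h},\bar ye^h])$ we have $q_a=0$ and, by (6.2), $G<0$. By continuity, sufficiently thin parallelograms around this segment satisfy all hypotheses of Lemma 6.1, except possibly the one concerning their sides.

Lemma 7.3 with $\mathcal I=[\bar ye^h,\bar ye^{2h}]$ supplies $w'<w_0<w''$, arbitrarily near $w_0$, at which $y_a\ge\bar ye^h$. These give sides in $T_a$. Lemma 6.1 then gives $y_a\ge\bar y$ on $[w',w'']$, so $y_a$ is continuous. For $y_b$, take $\bar ye^{-2h}>y_b(w_0)$ and $\mathcal I=[\bar ye^{-2h},\bar ye^{-h}]$, and use $G>0$. This proves (i).

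Now $H_s$ is continuous, so $f_s\in C^2$ and $s^2f_s''=H_s$ everywhere. The function equal to $H$ on $\overline{\mathrm{NT}}$ and to $s^2f_s''(x+sy)$ on $T_s$ is thus well defined and continuous on $\mathcal S$. By Lemma 7.2, $v_y$ is its primitive on each vertical line. This proves (ii), and shows that $\mathcal Hv=0$ on $\overline{\mathrm{NT}}$.

At points of $T_s\setminus\Gamma_s$ with $y>0$, the strict monotonicity noted after (6.2) gives $\mathcal Hv=\frac12\sigma^2y^2(H-H_s)>0$. Where $y\le0$, we have $\mathcal Hv\ge F>0$. This proves (iii).

Finally, $s^2f_s''=H_s$ and (6.2) give
$$-\frac{f_s''}{f_s'}\,s\,y_s=\gamma\Big(1-\frac{y_s^*}{2y_s}\Big).$$
Together with $y_a\le y_a^*$ and $y_b\ge y_b^*>0$, this proves (iv). □

**Remark 7.4.** For power or logarithmic utility, homotheticity makes $y_a$ and $y_b$ linear. It also turns continuity of $v_{yy}$ into $C^2$ regularity off the $y$-axis. We thus recover the wedge and the regularity of [21]. In that case $-f_s''/f_s'=(1-p)/w$, and (7.1) gives the bound (11.4) of [21] and the nonstrict forms of (11.5) and (11.6).

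## 8. Characterization of the optimal policy

The standard existence theorems for oblique reflection require more of the boundary than continuity. We instead obtain both existence and uniqueness from the control problem.

**Theorem 8.1.** *In the model of Section 2, suppose that $v$ is finite, and let $P\in\mathcal S$. Up to null sets, exactly one policy has the following properties.*

(i) *If $P\in\overline{\mathrm{NT}}$, there is no trade at time zero. Otherwise, a single purchase moves $P\in T_a$ to $\Gamma_a$, or a single sale moves $P\in T_b$ to $\Gamma_b$.*

(ii) *The processes $L$ and $M$ have no jumps after time zero, and $P(t)\in\overline{\mathrm{NT}}$ for all $t\ge0$.*

(iii) *On $(0,\infty)$, $dL$ is carried by $\{P(t)\in\Gamma_a\}$ and $dM$ by $\{P(t)\in\Gamma_b\}$.*

(iv) *$C(t)=I(v_x(P(t)))$.*

*This policy is the unique optimal policy. In particular, $Y(t)>0$ and $\ell(P(t))>0$ for all $t\ge0$.*

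**Proof.** Consider a policy whose position stays in $\mathcal S$. By Theorem 7.1, formula (2.4) applies to $v$, and every term of $K=K^v$ is nondecreasing.

We claim that $K\equiv0$ if and only if (i)–(iv) hold. Sufficiency is immediate. Conversely, let $K\equiv0$. The first integral gives (iv), and it gives $P(t)\in\overline{\mathrm{NT}}$ for almost all $t$. By right-continuity this holds for all $t$, and also for the left limits at $t>0$. Along the segment traced by a jump,
$$\Delta L\,(av_x-v_y)+\Delta M\,(v_y-bv_x)=0.$$
So every jump is a pure purchase within $T_a$ or a pure sale within $T_b$. By (6.1), such a jump starts outside $\overline{\mathrm{NT}}$. It can therefore occur only at time zero. This gives (i) and (ii), and the second integral gives (iii).

Let $\tau_n$ be the exit times from an exhaustion of $\mathcal S$ by compact sets, truncated at $n$. Then $\tau_n\uparrow\infty$, and

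$$\mathbb E\Big[\int_0^{\tau_n}e^{-\beta t}U(C)\,dt+e^{-\beta\tau_n}v(P(\tau_n))\Big]=v(P)-\mathbb EK(\tau_n). \tag{8.1}$$

An optimal policy exists by Proposition 3.4 and stays in $\mathcal S$ by Corollary 4.2. For it, the left side of (8.1) equals $v(P)$ by Lemma 3.2. Thus $K\equiv0$, and (i)–(iv) hold.

Conversely, suppose a policy satisfies (i)–(iv). By Lemma 3.2,
$$\mathbb E\big[e^{-\beta\tau_n}v(P(\tau_n))\big]\le\sup_{C'\in\mathcal C(P)}\int_{\{t\ge\tau_n\}}U^+(C')\,d\nu.$$
The right side tends to zero by uniform integrability. Letting $n\to\infty$ in (8.1) gives $J(C)\ge v(P)$, so the policy is optimal.

It remains to show that two optimal policies coincide. As in [13], we identify the position from the martingale part of the continuation utility. Strict concavity gives $C=C'$, and the average of the two policies is also optimal. By equality in (3.1), $v$ takes the same value at $P(t)$, at $P'(t)$ and at their midpoint. So $v$ is constant on that segment, and $\nabla v(P(t))=\nabla v(P'(t))$.

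The two stochastic integrals in (2.4) must also coincide, so $Yv_y=Y'v_y$ almost everywhere. Hence $Y=Y'$, and then $X=X'$ because $v_x>0$. Finally, (2.1) determines $L-M$ and $aL-bM$, and therefore $L$ and $M$. □

**Remark 8.2.** The condition $U'(0+)=\infty$ cannot be omitted. Let $U'(c)=e^{-c}$ and fix $s\in(b,a)$. Choose $\beta>\alpha$ with $s(\beta-\alpha)\ge b(\beta-r)$, and $T>0$ with $se^{(\alpha-r)T}<a$. Put
$$C^*(t)=(\beta-r)(T-t)^+,\qquad Z=U'(C^*),\qquad s(t)=se^{(\alpha-r)(T-t)^+}.$$
For every admissible policy,
$$e^{-\beta t}Z(t)\,[X(t)+s(t)Y(t)]+\int_0^te^{-\beta u}ZC\,du$$
is a nonnegative supermartingale, and any trading strictly lowers its mean.

Start from $(x,0)$ with $x=\int_0^Te^{-rt}C^*\,dt$. Then $\int ZC\,d\nu\le Z(0)x=\int ZC^*\,d\nu$, and so $J(C)\le J(C^*)$ by concavity. The optimal investor never buys stock and has no wealth left at time $T$.

## 9. Finiteness of the value function

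We now drop Standing Assumption 2.1. By the proof of Proposition 3.1, $v$ is either finite on all of $\mathcal S$ or infinite on all of $\mathcal S$. For $0<p\le1$ define
$$R_p(\pi)=\gamma\pi-(1-p)\pi^2-\frac{2}{\sigma^2}\Big(\frac\beta p-r\Big),\qquad V_p(\pi)=\pi(1-\pi)-R_p(\pi),$$
and let $E_p=\{\pi\in\mathbb R:R_p(\pi)>0\}$. Set $\Lambda(p)=0$ if $E_p$ is empty, and $\Lambda(p)=\infty$ if $\bar E_p$ contains 0 or 1. Otherwise set
$$\Lambda(p)=\int_{E_p}j_p(\pi)\,d\pi,\qquad j_p=\frac{R_p}{\pi(1-\pi)V_p}.$$

In the last case $\bar E_p$ lies in $(0,1)$ or in $(1,\infty)$, and $V_p$ has the sign of $\pi(1-\pi)$ on it. In $(0,1)$ this holds because $V_p$ is concave and positive at the endpoints of $E_p$. Thus $j_p>0$. Both $E_p$ and $j_p$ increase with $p$, and $E_p$ is empty for small $p$. We may therefore define

$$\bar p=\sup\{p\in(0,1]:\Lambda(p)\le\log(a/b)\}\in(0,1]. \tag{9.1}$$

**Theorem 9.1.** *Let the market and $U$ be as in Section 2. If $\bar p=1$, then $v$ is finite. If $\bar p<1$, then $v$ is finite if and only if*

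$$\int_1^\infty U'(c)^{1/(1-\bar p)}\,dc<\infty. \tag{9.2}$$

We first examine $\Lambda$ at $\bar p$.

**Lemma 9.2.** *We have $\Lambda(\bar p)\le\log(a/b)$. If $\bar p<1$, then either $\Lambda(\bar p)=\log(a/b)$ or $R_{\bar p}$ has a double root at 1.*

**Proof.** For $p<\bar p$, the sets $E_p$ avoid 0 and 1, and they increase to $E_{\bar p}$. Monotone convergence gives $\int_{E_{\bar p}}j_{\bar p}\,d\pi\le\log(a/b)$. Suppose 0 or 1 were an endpoint of $E_{\bar p}$. It would be a simple root of $R_{\bar p}$ and a root of $V_{\bar p}$, and the integral would diverge. This proves the first assertion.

Let $\bar p<1$. If the compact set $\{R_{\bar p}\ge0\}$ avoids 0 and 1, then $\Lambda$ is continuous at $\bar p$, and equality follows from (9.1). Otherwise, since $\Lambda(\bar p)<\infty$, the set $E_{\bar p}$ is empty. Then $\{R_{\bar p}\ge0\}$ is the single positive point $\gamma/(2(1-\bar p))$, which must be 1. □

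The next construction uses the long-run investment policy of Dumas and Luciano [8] and its shadow price, as in [10]. We give the details because we need it for spreads of any size.

**Lemma 9.3.** *Let $0<p<1$. Suppose that $0<\Lambda(p)\le\log(a/b)$, or that $R_p$ has a double root at 1. Put $k_p=\exp\int_{E_p}\pi j_p\,d\pi$. There are positive continuous adapted processes $\xi,Z$ with $\xi(0)=Z(0)=1$ such that $e^{-\beta t}Z\xi$ is a local martingale and*

$$k_p^{-1}\xi^{p-1}\le Z\le k_p\,\xi^{p-1},\qquad \int ZC\,d\nu\le1\quad\text{for all }C\in\mathcal C(\mathbf e). \tag{9.3}$$

*If $\Lambda(p)=\log(a/b)$, or in the double-root case, some admissible policy without consumption, starting from a point $P^*\in\mathcal S$, has liquidation value at least $\xi(t)$ for all $t$.*

**Proof.** Suppose first that $\bar E_p=[\pi_-,\pi_+]$. Let $\pi(\eta)$ solve $\pi'=V_p(\pi)$. It traverses $\bar E_p$ as $\eta$ runs over a compact interval $\mathcal I$. The function $s=e^{-\eta}\pi/|1-\pi|$ satisfies $d\log s=-j_p\,d\pi$. Translate $\eta$ so that $s=b$ at $\pi_+$. Then $s=a':=be^{\Lambda(p)}\le a$ at $\pi_-$, and $b\le s\le a'$ throughout.

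Consider the wedge in which $y>0$, $x$ has the sign of $1-\pi$, and $\eta=\log(y/|x|)\in\mathcal I$. On it, define
$$\varphi=|x|^p\exp\Big(p\int^\eta\pi\Big).$$
Differentiation gives $x\varphi_x=p(1-\pi)\varphi$ and $y\varphi_y=p\pi\varphi$. Hence $\varphi_y=s\varphi_x$ and $x+sy=p\varphi/\varphi_x>0$. The equation $\pi'=V_p(\pi)$ becomes

$$\beta\varphi=rx\varphi_x+\alpha y\varphi_y+\tfrac12\sigma^2y^2\varphi_{yy}. \tag{9.4}$$

The wedge lies in $\mathcal S$. This is clear if $x>0$. If $x<0$, then $V_p<0$, so $y/|x|$ is smallest on the edge where $s=b$, and $x+by>0$ there.

On both edges $ds/d\eta=0$, because $R_p(\pi_\pm)=0$. So on each edge the derivatives of $s$, $\varphi$ and $x+sy$ in the direction $(-s,1)$ vanish. The same then holds for $\varphi_x=p\varphi/(x+sy)$ and $\varphi_y=s\varphi_x$.

Without consumption, and with ask price $a'$,
$$d\eta=\big(\alpha-r-\tfrac12\sigma^2\big)dt+\sigma\,dW+\frac{X+a'Y}{XY}\,dL-\frac{X+bY}{XY}\,dM.$$
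For either sign of $X$, purchases at $\pi_-$ and sales at $\pi_+$ push $\eta$ into $\mathcal I$. We may thus take $\eta$ to be Brownian motion with this drift, reflected at both ends of $\mathcal I$. Then $\log|X|-rt$ is an affine function of the two regulators, and this defines a position process in the wedge.

Along this process put $\xi=X+sY$ and $Z=\varphi_x/p$, scaling the initial point and $\varphi$ so that both start at 1. Use (9.4), its derivatives in $x$ and $y$, and the edge conditions. Itô's formula shows that

$$e^{-\beta t}Z\xi,\qquad e^{(r-\beta)t}Z,\qquad e^{-\beta t}SsZ \tag{9.5}$$

are local martingales. Also, $Z\xi^{1-p}=\varphi/(x+sy)^p$ is a function of $\pi$ alone, with logarithmic derivative $p\pi j_p$. This gives the first part of (9.3). If $a'=a$, the policy is admissible in our market. Since $\ell/(x+sy)$ has a positive lower bound on the wedge, a constant multiple of the policy has liquidation value at least $\xi$.

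In the double-root case, $\alpha-r=(1-p)\sigma^2$ and $\beta=p\alpha-\frac12p(1-p)\sigma^2$. Take $\xi=S$, $Z=S^{p-1}$ and $s=b$, and hold $1/b$ shares. The processes (9.5) are then martingales.

In either case, let $(X,Y)$ now be the position of any admissible policy starting from $\mathbf e$. The processes $e^{-rt}X$ and $Y/S$ have finite variation. Integration by parts, (9.5) and $b\le s\le a$ show that
$$e^{-\beta t}Z\,(X+sY)+\int_0^te^{-\beta u}ZC\,du$$
is a nonnegative local supermartingale. This gives the second part of (9.3). □

**Proof of Theorem 9.1.** *Case $\bar p=1$.* By Lemma 9.2, $\bar E_1$ is a half-line in $(1,\infty)$. Since $j_1=O(\pi^{-3})$, the constant $k_1=\exp\int_{E_1}\pi j_1\,d\pi$ is finite. Lemma 9.3 applies for all $p$ near 1, with $k_p\le k_1$, and it gives $\mathbb E[e^{-\beta t}\xi^p]\le k_1$. For $C\in\mathcal C(\mathbf e)$, Hölder's inequality yields
$$\mathbb E\int_0^Te^{-\beta t}C^p\,dt\le\Big(\int\xi^{p-1}C\,d\nu\Big)^p\Big(\mathbb E\int_0^Te^{-\beta t}\xi^p\,dt\Big)^{1-p}\le k_1T^{1-p}.$$
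Let $p\uparrow1$ and then $T\to\infty$. We get $\int C\,d\nu\le k_1$, and hence $v(\mathbf e)\le\tilde U(1)/\beta+k_1$.

*Case $\bar p<1$: sufficiency.* Apply Lemma 9.3 with $p=\bar p$, and put $q=p/(1-p)$. When $Z\le\zeta$, (9.3) gives $Z\xi\ge k_p^{-1-q}\zeta^{-q}$. Stop the supermartingale $e^{-\beta t}Z\xi$ at the first such time to obtain
$$\nu\{Z<\zeta\}\le k_p^{1+q}\zeta^q/\beta.$$
Therefore
$$\int[\tilde U(Z)-\tilde U(1)]^+d\nu=\int_0^1I(\zeta)\,\nu\{Z<\zeta\}\,d\zeta\le\frac{k_p^{1+q}}{\beta(1+q)}\int_0^\infty\big(U'(c)\wedge1\big)^{1+q}\,dc.$$
Since $1+q=1/(1-p)$, this is finite under (9.2). The inequality $U(C)\le\tilde U(Z)+ZC$ and (9.3) give $v(\mathbf e)<\infty$.

*Case $\bar p<1$: necessity.* For $k\ge1$, let $\tau(k)$ be the first time at which $\xi\ge k$. Up to that time, the local martingale $e^{-\beta t}Z\xi$ is at most $k_pk^pe^{-\beta t}$. Optional stopping gives
$$\mathbb Ee^{-\beta\tau(k)}\ge k_p^{-1}k^{-p}.$$

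Choose positive $\varepsilon_1,\dots,\varepsilon_N$ with sum 1, and split $P^*$ into the accounts $\varepsilon_nP^*$. Each account follows the policy of Lemma 9.3 until time $\tau(2^n/\varepsilon_n)$. It is then liquidated and finances consumption at rate $r2^n$ forever. One additional dollar finances consumption at rate $r$ from the start. The total consumption satisfies
$$U(C(t))\ge\sum_{n=1}^N\big[U(r2^n)-U(r2^{n-1})\big]\,1_{\{t\ge\tau(2^n/\varepsilon_n)\}}.$$
By concavity of $U$, it follows that
$$v(P^*+\mathbf e)\ge\frac{r}{2\beta k_p}\sum_{n=1}^N2^{n(1-p)}U'(r2^n)\,\varepsilon_n^p.$$
Take $\varepsilon_n$ proportional to $2^nU'(r2^n)^{1/(1-p)}$. The sum becomes
$$\Big(\sum_{n=1}^N2^nU'(r2^n)^{1/(1-p)}\Big)^{1-p}.$$
If (9.2) fails, this tends to infinity with $N$, and so $v=\infty$. □

**Remark 9.4.** For $U'(c)=c^{p-1}$, the criterion is $p<\bar p$. This is the case treated in [3] and [12]. Theorem 9.1 also decides cases that comparison with powers cannot. If $\bar p<1$ and $U'(c)=c^{\bar p-1}(\log c)^{-k}$ for large $c$, the value is finite exactly when $k>1-\bar p$. If $\bar p=1$, Theorems 7.1 and 8.1 apply to every Inada utility, including those that grow like $c/\log c$ and have asymptotic elasticity one.
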